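\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\td}{\widetilde{\delta}}
\newcommand{\bL}{\bar{L}}

\begin{document}

\title{Gradient Methods with Inexact Model of the Objective: Convergence Below the Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence Below the Model Error}
\institute{}
\maketitle

\begin{abstract}
We study convex minimization when the objective is available through a $(\delta,L)$-model relative to a Bregman divergence. The known guarantee for $N$ gradient steps is $LR^2/N+\delta$, and it does not tend to zero. For an arbitrary prox-function we replace $\delta$ by a term governed by the second differences of the conjugate of the prox-function. The result covers linear, composite and polynomial models. For the Shannon and von Neumann entropies and for self-concordant prox-functions it gives the dimension-free rate $LR^2/N+O(R\sqrt{\delta\max\{L,\delta\}/N})$. In the strongly convex case the error term becomes $O(\delta\max\{L,\delta\}/(\mu N))$. We also treat the entropy on transport polytopes. Lower bounds show that the new error term has the optimal order on the simplex and for every separable strictly convex prox-function on a cube. They also show that no such improvement holds for arbitrary convex models.
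\end{abstract}

\section{Introduction}
This paper is about the accuracy that a gradient method can reach when it sees only an \emph{inexact model} of the objective. This notion is due to Stonyakin et al.~\cite{source}. A model at a point $y$ is a convex minorant of $f$ which is exact at $y$ and underestimates $f(x)$ by at most $LV[y](x)+\delta$, where $V$ is a Bregman divergence. The main theorem of \cite{source} states that $N$ steps of the gradient method give
\begin{equation}\label{old}
f(\bar x_N)-f(x_*)\le \frac{LR^2}{N}+\delta+\td .
\end{equation}
Here $V[x_0](x_*)\le R^2$, and $\td$ is the precision of the auxiliary problems. The user controls $N$ and $\td$, whereas $\delta$ is a property of the model.

We show that in the standard geometries $\delta$ is not a limit on the accuracy. For example, let $V$ be the Kullback--Leibler divergence on the simplex and let the model be linear or composite. Then the same method, with the same model and a suitable step size, satisfies
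\begin{equation}\label{new}
f(\bar x_N)-f(x_*)\le \frac{LR^2}{N}+8R\sqrt{\frac{\delta\max\{L,\delta\}}{N}}+\td .
\end{equation}
No Lipschitz condition on $f$, ordinary or relative, is needed. The reason is that the model inequality for one pair $(\delta,L)$ implies the same inequality with an arbitrarily small error and a correspondingly larger constant.

Inexact models combine the inexact oracle of \cite{dgn} with relative smoothness \cite{bbt,lfn}. The bound \eqref{old} was extended in \cite{follow} to inexact function values and strongly convex models, with the additive term $3\delta$. The universal method of \cite{rellip} reaches accuracy $\e$ under the assumption $\delta\le 3\e/4$. The rate $1/N$ cannot be improved for general prox-functions \cite{dtab}, nor, up to a logarithm, for the entropy \cite{ao}. We therefore concentrate on the term $\delta$. Cutting-plane methods \cite{ny} can go below $\delta$, but their complexity grows linearly with the dimension. Trading $\delta$ against $L$ is the idea behind universal methods \cite{dgn,universal}, where a whole family of pairs $(\delta,L(\delta))$ comes from H\"older continuity of the gradient. Such families are studied in the Euclidean setting in \cite{zg}, and relative Lipschitz continuity \cite{lu,rellip} plays a similar role in the Bregman setting. For linear models on the whole Euclidean space one pair generates a family by an elementary rescaling, and we claim no novelty in that case (compare \cite[Lemma 2.3]{zg}). This rescaling fails for the entropy, see Remark~\ref{rem:why}. To our knowledge, no dimension-free bound tending to zero was known there for a fixed $\delta>0$.

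Our results are the following.
\begin{itemize}
\item[$\square$] For any convex set, any prox-function and any model of finite degree we prove a convergence rate in which $\delta$ is replaced by a modulus of the prox-function (Theorem~\ref{th:main}). All the concrete models in \cite{source} have degree one.
\item[$\square$] For prox-functions with a quadratic modulus we obtain vanishing error terms in the convex and strongly convex cases (Theorems~\ref{th:main} and~\ref{th:sc}). If the values of $f$ are inexact too, only their own error remains (Theorem~\ref{th:eta}).
\item[$\square$] We bound the modulus for the Shannon and von Neumann entropies, for self-concordant functions, and for the entropy on transport polytopes (Proposition~\ref{pr:reg} and Theorem~\ref{th:ot}).
\item[$\square$] We prove matching lower bounds on the simplex and for separable prox-functions (Theorems~\ref{th:low} and~\ref{th:sep}). Finite degree is an assumption which \eqref{old} does not need. We show that it cannot be dropped in any geometry (Proposition~\ref{pr:floor}).
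\end{itemize}

\textbf{Notation.} The standard simplex in $\R^n$ is $S_n(1)$, the entropy is $\sum_i x_i\ln x_i$, and $KL(x|y)=\sum_i x_i\ln(x_i/y_i)$. We write $t_\pm=\max\{\pm t,0\}$ and apply scalar functions to vectors entrywise. Throughout, $\bL=\max\{L,\delta\}$.

\section{Gradient Methods with Inexact Model of Finite Degree}\label{S:gen}
We study the problem
\[
f(x)\to\min_{x\in Q},
\]
where $Q\subseteq\R^n$ is convex, $f$ is convex and continuous on $Q$, and the minimum is attained at a point $x_*$. The prox-function $d$ is convex and continuous on $Q$. It is differentiable, within the affine hull of $Q$, on a nonempty set $Q^\circ\subseteq Q$ such that $y+t(x-y)\in Q^\circ$ for all $y\in Q^\circ$, $x\in Q$ and $t\in[0,1)$. Usually $Q^\circ$ is $Q$ or its relative interior. For $y\in Q^\circ$ let
$V[y](x)=d(x)-d(y)-\la\nabla d(y),x-y\ra$.

\begin{definition}[\cite{source}]\label{def:model}
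Let $L,\delta>0$ and $\mu\ge0$. For each $y\in Q^\circ$ let $\psi(\cdot,y)$ be convex and continuous on $Q$, with $\psi(y,y)=0$. Put $\ell_y=f(y)+\psi(\cdot,y)$ and $e_y=f-\ell_y$. The function $\psi$ is a $(\delta,L,\mu)$-model of $f$ if
\begin{equation}\label{model}
\mu V[y](x)\le e_y(x)\le LV[y](x)+\delta\qquad\text{for all }x\in Q,\ y\in Q^\circ .
\end{equation}
For $\mu=0$ it is called a $(\delta,L)$-model.
\end{definition}

\begin{definition}\label{def:deg}
A model has degree $p\ge1$ if, for all $y,y'\in Q^\circ$, the difference $\psi(\cdot,y)-\psi(\cdot,y')$ coincides on $Q$ with a polynomial of degree at most $p$. We put $m=1$ if $p=1$, and $m=6p^2$ if $p\ge2$.
\end{definition}

\begin{remark}
Linear models $\la g(y),x-y\ra$ have degree one. So do composite models $\la g(y),x-y\ra+\chi(x)-\chi(y)$, however nonsmooth the convex term $\chi$ is. The latter include the proximal model and the clustering model of \cite{source}. Newton and quasi-Newton models, with or without a composite term, have degree two.
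\end{remark}

The geometry enters through the conjugate $d^*(c)=\sup_{z\in Q}\{\la c,z\ra-d(z)\}$. It is finite on the set $\mathcal C=\{\frac12(\nabla d(x)+\nabla d(y)):x,y\in Q^\circ\}$. The next definition is an analogue of the modulus of smoothness of a norm, but it involves no norm.

\begin{definition}\label{def:mod}
For $c\in\mathcal C$ let $S_c(u)=d^*(c+u)+d^*(c-u)-2d^*(c)$. The modulus of the pair $(Q,d)$ is
\[
\Omega(r,\theta)=\sup\{S_c(\theta u):\ c\in\mathcal C,\ S_c(u)\le r\},\qquad r>0,\ \theta\in(0,1].
\]
The pair is $\kappa$-regular, where $\kappa\ge1$, if $S_c(\theta u)\le\kappa\theta^2S_c(u)$ whenever $c\in\mathcal C$, $S_c(u)\le1$ and $\theta\in(0,1]$.
\end{definition}

The function $S_c$ is convex and even, and $S_c(0)=0$. Hence we always have
\begin{equation}\label{trivial}
S_c(\theta u)\le\theta S_c(u),\qquad \Omega(r,\theta)\le\theta r .
\end{equation}
For a $\kappa$-regular pair and $r\le 1$ this improves to $\Omega(r,\theta)\le\kappa\theta^2r$.

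Auxiliary problems may be solved inexactly in the sense of \cite[Definition 2.12]{follow}. We write $\tilde x={\arg\min}^{\td}_{x\in Q}\phi(x)$ if $\tilde x\in Q^\circ$ and some subgradient $g$ of $\phi$ at $\tilde x$ satisfies $\la g,z-\tilde x\ra\ge-\td$ for all $z\in Q$.

\subsection{Convex Case}
Algorithm~\ref{alg} is the gradient method of \cite{source}, in which the coefficient of the divergence is allowed to exceed $L$.

\begin{algorithm}
\caption{Gradient method with enlarged constants}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q^\circ$, constants $M_k\ge L$, precision $\td\ge0$.
\FOR{$k=0,\dots,N-1$}
\STATE $x_{k+1}:={\arg\min}^{\td}_{x\in Q}\{\psi(x,x_k)+M_kV[x_k](x)\}$.
\ENDFOR
\ENSURE $\bar x_N=\frac1N\sum_{k=1}^N x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\psi$ be a $(\delta,L)$-model of degree $p$, and let $V[x_0](x_*)\le R^2$, $R>0$.

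i) For every $\theta\in(0,1]$, the function $\psi$ is also a
$\big(\frac{4mL}{\theta}\Omega(\frac\delta L,\theta),\frac{2mL}{\theta}\big)$-model of $f$. Algorithm~\ref{alg} with $M_k=2mL/\theta$ satisfies
\begin{equation}\label{rate1}
f(\bar x_N)-f(x_*)\le\frac{2mL}{\theta}\left(\frac{R^2}{N}+2\,\Omega\Big(\frac\delta L,\theta\Big)\right)+\td .
\end{equation}

ii) Let $(Q,d)$ be $\kappa$-regular and put $B=8m^2\kappa\,\delta\bL$. Then $\psi$ is a $(B/M,M)$-model of $f$ for every $M\ge L$. Algorithm~\ref{alg} with $M_k=\max\{L,\sqrt{BN}/R\}$ satisfies
\begin{equation}\label{rate2}
f(\bar x_N)-f(x_*)\le\frac{LR^2}{N}+2R\sqrt{\frac BN}+\td .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{A:main}. By \eqref{trivial}, the choice $\theta=1$ in \eqref{rate1} returns \eqref{old} up to the factor $4m$. One can also keep \eqref{old} itself by taking $M_k=L$, when that bound is the smaller one.

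\begin{remark}
The constants $L$, $\delta$, $\kappa$ and $p$ need not be known. By part ii), $\psi$ is an $(\e,\max\{L,B/\e\})$-model for each $\e>0$. Run the adaptive method of \cite[Appendix A]{source} with an initial guess $L_0\le L$ and with $\e$ in place of $\delta$ in its test. The bound proved there becomes $2\max\{L,B/\e\}R^2/N+\e+\td$. So accuracy $2\e+\td$ is reached after $\lceil 2R^2\max\{L/\e,B/\e^2\}\rceil$ iterations, however small $\e$ is compared with $\delta$.
\end{remark}

\subsection{Strongly Convex Case}
For a $(\delta,L,\mu)$-model, the results of \cite{source,follow} give linear convergence down to a level of order $\delta+\td$. We continue below $\delta$ by increasing $M_k$ in the second half of the run. A two-phase schedule of this kind was used for stochastic gradients by Stich~\cite{stich}.

\begin{theorem}\label{th:sc}
Let $(Q,d)$ be $\kappa$-regular, let $\psi$ be a $(\delta,L,\mu)$-model of degree $p$ with $0<\mu<L$, and let $R$ and $B$ be as in Theorem~\ref{th:main}. Run Algorithm~\ref{alg} with $N=2T$ and $M_k=L+\frac\mu2(k-T)_+$. Put
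\[
\lambda_k=\Big(M_k-\frac\mu2\Big)\Big(1-\frac\mu L\Big)^{(T-k)_+},\qquad
\hat x_N=\frac{\sum_{k=0}^{N-1}\lambda_kx_{k+1}}{\sum_{k=0}^{N-1}\lambda_k}.
\]
Then
\[
f(\hat x_N)-f(x_*)\le\frac{8LR^2}{N}\Big(1-\frac\mu L\Big)^{N/2}+\frac{16B}{\mu N}+\td .
\]
\end{theorem}

The proof is given in Appendix~\ref{A:sc}.

\subsection{Inexact Values of the Objective}
In \cite{dgn,follow} the value $f(y)$ in the model is replaced by an approximation $f_\delta(y)$, and the single parameter $\delta$ also bounds $f(y)-f_\delta(y)$. The next theorem separates the two errors. It replaces the term $3\delta$ of \cite[Theorem 3.1]{follow} by three times the error of the values.

\begin{theorem}\label{th:eta}
Let $(Q,d)$ be $\kappa$-regular and let $\psi$ have degree $p$. Suppose that \eqref{model} holds with $\mu=0$ and $\ell_y=f_\delta(y)+\psi(\cdot,y)$, and that $f(y)-f_\delta(y)\le\eta$ on $Q^\circ$. Let $R$ and $B$ be as in Theorem~\ref{th:main}. Then Algorithm~\ref{alg} with $M_k=M\ge2m\bL$ satisfies
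\[
f(\bar x_N)-f(x_*)\le\frac{2(MR^2+\delta)}{N}+\frac BM+3\eta+2\td .
\]
\end{theorem}

For $M$ of order $\sqrt N$ the first two terms are $O(N^{-1/2})$. The proof is given in Appendix~\ref{A:eta}.

\section{Entropy and Other Standard Prox-Functions}\label{S:ex}
In this section we check that the usual prox-functions are regular, with constants that do not depend on the dimension.

\begin{proposition}\label{pr:reg}
\begin{itemize}
\item[a)] The function $\frac12\|x\|_2^2$ is $1$-regular on $\R^n$ and $2$-regular on $\R^n_+$.
\item[b)] The entropy on $S_n(1)$ is $2$-regular. So is $\operatorname{tr}(X\ln X)$ on the set of positive semidefinite matrices of unit trace.
\item[c)] Let $Q$ be relatively open and contain no line. Let $d$ be a standard self-concordant function on $Q$ which tends to $+\infty$ at the relative boundary. Then $(Q,d)$ is $6$-regular.
\item[d)] If the pairs $(Q_i,d_i)$ are $\kappa$-regular, then so is $(\prod_iQ_i,\sum_id_i)$.
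\end{itemize}
\end{proposition}

\begin{proof}
a) On $\R^n$ we have $S_c(u)=\|u\|_2^2$. On $\R^n_+$ we have $d^*(c)=\frac12\|c_+\|_2^2$, and every $c\in\mathcal C$ is nonnegative. This gives $\frac12\|u\|_2^2\le S_c(u)\le\|u\|_2^2$.

b) In both cases there is a random variable $\xi$ such that
\begin{equation}\label{mgf}
d^*(c+tu)-d^*(c)=\ln\E e^{t\xi},\qquad |t|\le1 .
\end{equation}
On the simplex this is clear from $d^*(c)=\ln\sum_ie^{c_i}$. For matrices $d^*(c)=\ln\operatorname{tr}e^c$. Adding a multiple of the identity to $u$ only shifts $\xi$, so let $u\succeq0$. Stahl's theorem \cite{stahl} states that, for Hermitian $C$ and $u\succeq0$, there is a positive measure $\nu$ on $[0,\infty)$ with $\operatorname{tr}e^{C-su}=\int e^{-s\xi}d\nu(\xi)$ for all $s\ge0$. Take $C=c+u$ and $s=1-t$, and normalize the measure $e^{-\xi}d\nu(\xi)$. This gives \eqref{mgf}.

Let $\xi'$ be an independent copy of $\xi$. By \eqref{mgf}, $e^{S_c(tu)}=\E\cosh(t(\xi-\xi'))$. The power series shows that $\cosh(\theta a)-1\le\theta^2(\cosh a-1)$. So for $S_c(u)\le1$,
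\[
S_c(\theta u)\le e^{S_c(\theta u)}-1\le\theta^2\big(e^{S_c(u)}-1\big)\le2\theta^2S_c(u).
\]

c) We work in the affine hull of $Q$ and use two facts from \cite[Section 5.1]{lectures}. First, $d^*$ is standard self-concordant on its open domain. Second, if $t^2=\la\nabla^2d^*(c)u,u\ra$, then $d^*(c+u)-d^*(c)-\la\nabla d^*(c),u\ra$ is at least $\frac{t^2}{2(1+t)}$, and for $t<1$ it is at most $\frac{t^2}{2(1-t)}$. Thus $t^2/(1+t)\le S_c(u)\le1$, which gives $t\le2$ and $t^2\le3S_c(u)$. For $\theta\le1/4$ we obtain $S_c(\theta u)\le\theta^2t^2/(1-\theta t)\le6\theta^2S_c(u)$. For $\theta>1/4$ use \eqref{trivial}.

d) The function $S_c(u)$ is the sum of the corresponding nonnegative functions of the blocks. If the sum is at most one, so is each term. \qed
\end{proof}

Part b) gives $B=16\delta\bL$ for $p=1$, and so proves \eqref{new}. Part c) covers $-\sum_i\ln x_i$ and $-\ln\det X$, also on affine sections of their domains. Part d) covers the set $S_n(1)\times\R^k_+$ with the prox-function used for clustering in \cite{source}.

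\begin{example}
The model inequality does not bound the jumps of the subgradient. On the simplex let $f(x)=T\max_i(\tau-x_i)_+$ with $T>0$ and $\tau=\delta e^{-T}$, and let $\ell_y$ be an affine piece of $f$ that is active at $y$. If $\ell_y=0$, then $e_y\le T\tau\le\delta$. If $\ell_y(x)=T(\tau-x_i)$, then $y_i\le\tau$, and the Fenchel inequality gives
\[
e_y(x)\le Tx_i\le KL(x|y)+\ln\big(1+y_i(e^T-1)\big)\le KL(x|y)+\delta .
\]
So this is a $(\delta,1)$-model for every $T$, and \eqref{new} holds uniformly in $T$.
\end{example}

\begin{remark}\label{rem:why}
For a linear model on Euclidean $\R^n$, convexity gives
$e_y(x)\le\theta e_y(y+(x-y)/\theta)\le\frac L\theta V[y](x)+\theta\delta$.
On the simplex no argument that uses the model at a single point can work. Indeed, $e(x)=\delta(1-x_1/y_1)_+$ is convex, vanishes at $y$, and is at most $\delta$. Yet it equals $\delta$ at a point with $KL(x|y)=-\ln(1-y_1)$, which can be arbitrarily small. Our proof compares the models at two different points.
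\end{remark}

\section{Gradient Method on Transport Polytopes}\label{S:ot}
In this section we consider the entropy on the set of transport plans
\[
\mathcal U(\alpha,\beta)=\{\pi\in\R^{n\times n}_+:\ \pi\mathbf 1=\alpha,\ \pi^T\mathbf 1=\beta\},\qquad\alpha,\beta\in S_n(1),
\]
which is the geometry of the Proximal Sinkhorn algorithm of \cite{source}. The constant of regularity is not inherited by affine sections of the simplex. We show that it is controlled by the vertices of the section.

\begin{theorem}\label{th:ot}
Let $Q$ be the intersection of a standard simplex with an affine subspace, and let $Q$ contain a positive vector. Suppose that every nonzero coordinate of every vertex of $Q$ is at least $1/K$. Then the entropy on $Q$ is $42K$-regular.
\end{theorem}

\begin{proof}
Fix $c$ and let $w$ be the maximizer in the definition of $d^*(c)$. Then $w>0$, and $d(x)-\la c,x\ra+d^*(c)=KL(x|w)$ on $Q$. Let $\mathcal N$ be the space of vectors $\gamma$ such that $\la\gamma,\cdot\ra$ is constant on $Q$. Put $\varphi(t)=e^t-1-t$. Lagrange duality for the affine constraints gives
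\begin{equation}\label{dual}
d^*(c+u)-d^*(c)-\la u,w\ra=\min_{P\in u+\mathcal N}\la\varphi(P),w\ra .
\end{equation}
The minimum is attained because $Q$ contains a positive vector. We use the following elementary bounds, valid for $t\ge0$ and $\theta\in[0,1]$:
\[
\frac{t^2}{2+t}\le\varphi(-t)\le\varphi(t),\qquad\varphi(\theta t)\le\theta^2\varphi(t),\qquad\varphi(\theta)\le\theta^2 .
\]

Let $s=S_c(u)\le1$. By \eqref{trivial} we may assume that $s>0$ and $\theta\le1/(5K)$. By \eqref{dual} there are $P,P'\in u+\mathcal N$ such that $s_1=\la\varphi(P),w\ra$ and $s_2=\la\varphi(-P'),w\ra$ sum to $s$. Using $\pm\theta P$ in \eqref{dual} for $\pm\theta u$, we get
\begin{equation}\label{split}
S_c(\theta u)\le2\la\varphi(\theta|P|),w\ra\le2\theta^2s+2\la\varphi(\theta P_-),w\ra .
\end{equation}

It remains to control $P_-$. Jensen's inequality gives $\varphi(\la P,w\ra)\le s_1$ and $\varphi(-\la P',w\ra)\le s_2$. Hence $-\la P,w\ra\le2\sqrt{s_1}$ and $\la P',w\ra\le2\sqrt{s_2}$. Since $P'-P\in\mathcal N$, every vertex $z$ of $Q$ satisfies $\la P'-P,z\ra=\la P'-P,w\ra\le3\sqrt s$. Therefore
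\[
\la P_-,z\ra=\la P_+,z\ra-\la P,z\ra\le T_z:=\la P_+,z\ra+\la P'_-,z\ra+3\sqrt s .
\]
If $z_i>0$, then $z_i\ge1/K$, and so $(P_-)_i\le KT_z$. For such $i$, convexity gives
$\varphi\big(\frac{(P_-)_i}{5K}\big)\le\frac{(P_-)_i}{KT_z}\varphi\big(\frac{T_z}5\big)$.
We multiply by $z_i$, sum over $i$, and apply Jensen's inequality again:
\[
\Big\la\varphi\Big(\frac{P_-}{5K}\Big),z\Big\ra\le\frac1K\varphi\Big(\frac{T_z}{5}\Big)
\le\frac{\la\varphi(P_+),z\ra+\la\varphi(P'_-),z\ra+3s}{5K}.
\]
The two outer expressions are affine in $z$. So the inequality between them holds also for $z=w$, where the right-hand side is at most $4s/(5K)$. As $5K\theta\le1$,
\[
\la\varphi(\theta P_-),w\ra\le(5K\theta)^2\frac{4s}{5K}=20K\theta^2s .
\]
Together with \eqref{split} and $K\ge1$, this proves the theorem. \qed
\end{proof}

If the entries of $K\alpha$ and $K\beta$ are positive integers, then the vertices of $K\mathcal U(\alpha,\beta)$ are integer by total unimodularity, and Theorem~\ref{th:ot} applies. For uniform marginals we have $K=n$, and the uniform starting plan gives $R^2=\ln n$. With a composite model, accuracy $\e+\td$ is then reached in
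\[
O\left(1+\frac{L\ln n}{\e}+\frac{n\,\delta\bL\ln n}{\e^2}\right)
\]
iterations. For $L\le\delta$, any fixed fraction of $\delta$ is reached in $O(n\ln n)$ iterations, although the polytope has dimension $(n-1)^2$. Proposition~\ref{pr:floor} below shows that order $n$ iterations are necessary.

\section{Lower Bounds for Problems with Inexact Model}\label{S:low}
In this section a \emph{method} is any deterministic procedure that knows $Q$, $d$, $x_0$ and all the constants. It queries $N$ points $y\in Q^\circ$, receives the whole function $\ell_y$ at each of them, and returns a point $\hat x\in Q$. Its computations are not restricted, so we take $\td=0$. Its \emph{error} is $f(\hat x)-f(x_*)$. The proofs are given in Appendix~\ref{A:low}.

\begin{theorem}\label{th:low}
Let $d$ be the entropy on $S_n(1)$ with $n=2^{N+1}$, and let $x_0$ be the uniform vector. Fix a method.

i) There is a function with a linear $(\delta,L)$-model and $V[x_0](x_*)\le R^2$ on which the error is at least $\frac12\sqrt{\delta\bL}\,\min\{1,R/\sqrt{N+1}\}$.

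ii) Let $0<\mu\le L/2$ and $N+1\ge\sqrt{\delta\bL}/(4\mu)$. There is a function with a linear $(\delta,L,\mu)$-model on which the error is at least $\delta\bL/(16\mu(N+1))$.
\end{theorem}

Consider the range $N\ge LR^2/\delta$, in which $\delta$ dominates \eqref{old}. By part i), \eqref{old} and \eqref{new}, the best dimension-free guarantee on the simplex in this range is
\[
\min\Big\{\delta,\ R\sqrt{\delta\bL/N}\Big\}
\]
up to absolute constant factors. Part ii) shows that the term $B/(\mu N)$ in Theorem~\ref{th:sc} has the optimal order as well.

The next theorem shows that the modulus $\Omega$ is the right quantity also without regularity. Let $h$ be continuous and strictly convex on a compact interval $I$, and differentiable in its interior. Let $I^\circ$ consist of the interior and the endpoints at which the one-sided derivative is finite. Consider $Q=I^n$, $Q^\circ=(I^\circ)^n$ and $d(x)=\sum_ih(x_i)$, and let $\Omega_\infty$ be the supremum over $n$ of the moduli of these pairs. For given $n$ and $x_0$, take the smallest worst-case error of a method over functions with a linear $(\delta,L)$-model and $V[x_0](x_*)\le R^2$. Let $\e_N$ be its supremum over $n$ and $x_0$.

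\begin{theorem}\label{th:sep}
Put
\[
U_N=\inf_{0<\theta\le1}\frac L\theta\left(\frac{R^2}{N}+\Omega_\infty\Big(\frac\delta L,\theta\Big)\right).
\]
Then $\e_N\le4U_N$. If $U_N\ge8LR^2/N$, then also $\e_N\ge U_N/64$. In particular, $\e_N\to0$ if and only if $\inf_\theta\Omega_\infty(\delta/L,\theta)/\theta=0$.
\end{theorem}

Finally, we show that Theorem~\ref{th:main} has to depend both on the type of the model and on the geometry.

\begin{proposition}\label{pr:floor}
Fix $L,\delta,R>0$ and a method.

i) Let $(Q,d)$ be arbitrary with $\dim Q>N$, and let $x_0$ lie in the relative interior of $Q$. There is a function with a piecewise linear $(\delta,L)$-model and $V[x_0](x_*)\le R^2$ on which the error is at least $\delta/6$.

ii) Let $d$ be the entropy on $\mathcal U(\mathbf 1/n,\mathbf 1/n)$, where $n\ge2(N+1)$ is even, and let $x_0$ be the uniform plan. There is a function with a linear $(\delta,L)$-model and $V[x_0](x_*)\le R^2$ on which the error is at least $\frac\delta2\min\{1,R\sqrt{n/(2N+2)}\}$.
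\end{proposition}

\appendix

\section{Improvement of the Model and Proof of Theorem~\ref{th:main}}\label{A:main}
The proof rests on two lemmas. The first one extends the bound given by the modulus beyond the level $r$.

\begin{lemma}\label{lm:ext}
Let $c\in\mathcal C$, $r>0$, $b\ge0$ and $\theta\in(0,1]$. If $S_c(u)\le r+b$, then $S_c(\theta u)\le\Omega(r,\theta)+b$.
\end{lemma}

\begin{proof}
The function $s(t)=S_c(tu)$ is convex, even, lower semicontinuous and finite on $[-1,1]$, and $s(0)=0$. So it is absolutely continuous and nondecreasing on $[0,1]$. If $s(1)\le r$, the claim is the definition of $\Omega$. Otherwise $s(t_0)=r$ for some $t_0\in(0,1)$. Then $s(\theta t_0)\le\Omega(r,\theta)$. Since $s'$ is nonnegative and nondecreasing,
\[
s(\theta)-s(\theta t_0)=\int_{t_0}^1\theta s'(\theta t)\,dt\le s(1)-s(t_0)\le b .
\]
This proves the lemma. \qed
\end{proof}

The second lemma is the main step. For exact gradients, a comparison of two points through $d^*$ appears in the Bregman cocoercivity inequality of \cite{deh}. Here we bound the difference of two models from both sides by a single convex function, which is centered at the dual midpoint of the two points. Put
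\[
J(x,y)=V[y](x)+V[x](y)=\la\nabla d(x)-\nabla d(y),x-y\ra .
\]

\begin{lemma}\label{lm:two}
Let $x,y\in Q^\circ$. Suppose that $0\le e_x\le LV[x]+\delta$ and $0\le e_y\le LV[y]+\delta$ on $Q$, and that $\Delta=\ell_x-\ell_y=e_y-e_x$ is a polynomial of degree at most $p$ on $Q$. Then for every $w\in[x,y]$ and $\theta\in(0,1]$,
\begin{equation}\label{two}
\la\nabla\Delta(w),x-y\ra\le\frac{mL}{\theta}\Big(J(x,y)+2\,\Omega\Big(\frac\delta L,\theta\Big)\Big).
\end{equation}
Consequently, the same bound holds for $\Delta(x)-\Delta(y)$.
\end{lemma}

\begin{proof}
Write $r=\delta/L$, $J=J(x,y)$, $\Omega=\Omega(r,\theta)$ and $v=\nabla\Delta(w)$. Put
\[
c=\tfrac12\big(\nabla d(x)+\nabla d(y)\big),\qquad W=\tfrac12\big(V[x]+V[y]\big),\qquad W_*=\inf_QW\ge0 .
\]
The convex function $W$ differs from $d-\la c,\cdot\ra$ by a constant. Hence for all $u$,
\begin{equation}\label{SW}
S_c(u)=2W_*+\sup_{z,z'\in Q}\big\{\la u,z-z'\ra-W(z)-W(z')\big\}.
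\end{equation}
Also, $W(x)+W(y)=J/2$. The assumptions give, for all $z,z'\in Q$,
\begin{equation}\label{osc}
\Delta(z)-\Delta(z')\le e_y(z)+e_x(z')\le2L\big(W(z)+W(z')+r\big).
\end{equation}

Suppose that a vector $u$ and a number $b\ge0$ satisfy
\begin{equation}\label{ub}
\la u,z-z'\ra\le W(z)+W(z')+r+b\qquad\text{for all }z,z'\in Q .
\end{equation}
Then $S_c(u)\le r+b+2W_*$ by \eqref{SW}, and Lemma~\ref{lm:ext} gives $S_c(\theta u)\le\Omega+b+2W_*$. Now apply \eqref{SW} to $\theta u$ with $z=x$ and $z'=y$. The terms $2W_*$ cancel, and we obtain
\begin{equation}\label{gain}
\theta\la u,x-y\ra\le\Omega+b+J/2 .
\end{equation}

If $p=1$, then \eqref{osc} is \eqref{ub} with $u=v/(2L)$ and $b=0$. So \eqref{gain} is \eqref{two}.

Let $p\ge2$ and $z\in Q$. By convexity, $W(w)\le J/2$, and $W\le W(z)+J/2$ on the segment $[w,z]$. By \eqref{osc}, the oscillation of $\Delta$ on this segment is at most $2L(2W(z)+J+r)$. Markov's inequality states that the derivative of a polynomial of degree at most $p$ on $[0,1]$ is bounded in absolute value by $p^2$ times the oscillation of the polynomial. Therefore
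\[
|\la v,z-w\ra|\le2p^2L\big(2W(z)+J+r\big).
\]
Adding these bounds for $z$ and $z'$, we get \eqref{ub} with $u=v/(4p^2L)$ and $b=J$. Then \eqref{gain} gives $\la v,x-y\ra\le\frac{p^2L}{\theta}(6J+4\Omega)$, which implies \eqref{two}.

The last claim follows from the mean value theorem. \qed
\end{proof}

We also need the usual three-point inequality, see \cite[Lemma 3.2]{follow}. The objective $\phi$ of the $k$-th auxiliary problem is such that $\phi-M_kd$ is convex. So the definition of $\td$-precision gives, for all $z\in Q$,
\begin{equation}\label{three}
\ell_{x_k}(x_{k+1})+M_kV[x_k](x_{k+1})+M_kV[x_{k+1}](z)\le\ell_{x_k}(z)+M_kV[x_k](z)+\td .
\end{equation}
Write $F_k=f(x_k)-f(x_*)$ and $V_k=V[x_k](x_*)$. If $\psi$ is a $(\delta_k,M_k,\mu)$-model, then \eqref{three} with $z=x_*$ yields
\begin{equation}\label{step}
F_{k+1}\le(M_k-\mu)V_k-M_kV_{k+1}+\delta_k+\td .
\end{equation}

Now we can prove the theorem.

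\begin{proof}[of Theorem~\ref{th:main}]
i) Fix $y\in Q^\circ$ and $x\in Q$, and write $\Omega=\Omega(\delta/L,\theta)$. For $t\in[0,1]$ put
\[
z_t=y+t(x-y),\qquad g(t)=e_y(z_t),\qquad H(t)=V[y](z_t).
\]
The function $H$ is convex, continuous and nonnegative, and $g$ is a difference of two continuous convex functions. So both are absolutely continuous. For $0<t<1$ we have $z_t\in Q^\circ$ and $J(z_t,y)=tH'(t)$. Let $\Delta_t=\ell_{z_t}-\ell_y$.

Suppose that $g$ is differentiable at $t\in(0,1)$. The function
$s\mapsto g(s)-\Delta_t(z_s)=e_{z_t}(z_s)$ is nonnegative and vanishes at $s=t$. Hence $g'(t)=\la\nabla\Delta_t(z_t),x-y\ra$. Lemma~\ref{lm:two} for the pair $z_t,y$ gives
\[
tg'(t)\le\frac{mL}{\theta}\big(tH'(t)+2\Omega\big).
\]
Dividing by $t$ and integrating over $[1/2,1]$, we obtain
\[
g(1)-g(1/2)\le\frac{mL}{\theta}\big(H(1)+2\Omega\ln2\big).
\]
Next, $\Delta_{1/2}(z_{1/2})-\Delta_{1/2}(y)=g(1/2)+e_{z_{1/2}}(y)\ge g(1/2)$. By convexity, $\frac12H'(1/2)\le H(1)-H(1/2)\le H(1)$. So the last claim of Lemma~\ref{lm:two} gives
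\[
g(1/2)\le\frac{mL}{\theta}\big(H(1)+2\Omega\big).
\]
The sum of the two bounds gives
\[
e_y(x)=g(1)\le\frac{2mL}{\theta}V[y](x)+\frac{4mL}{\theta}\Omega .
\]
This is the first claim. To get \eqref{rate1}, sum \eqref{step} with $\mu=0$ over $k=0,\dots,N-1$ and use the convexity of $f$.

ii) The function $\psi$ is also a $(\delta,\bL)$-model, and $\delta/\bL\le1$. If $M\ge2m\bL$, apply part i) to this model with $\theta=2m\bL/M$. The new constant is $M$, and the new error is at most $4m\kappa\theta\delta=B/M$. If $L\le M<2m\bL$, then $B/M\ge\delta$ and there is nothing to prove. Summing \eqref{step} as before, we get for every $M\ge L$
\[
f(\bar x_N)-f(x_*)\le\frac{MR^2}{N}+\frac BM+\td .
\]
For $M=\max\{L,\sqrt{BN}/R\}$ the first term is at most $LR^2/N+R\sqrt{B/N}$, and the second is at most $R\sqrt{B/N}$. \qed
\end{proof}

\section{Analysis of Algorithm~\ref{alg} for a $(\delta,L,\mu)$-Model}\label{A:sc}
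\begin{proof}[of Theorem~\ref{th:sc}]
Theorem~\ref{th:main} changes only the upper bound in \eqref{model}. So $\psi$ is a $(B/M_k,M_k,\mu)$-model, and \eqref{step} holds with $\delta_k=B/M_k$. The weights satisfy
\[
\lambda_{k+1}(M_{k+1}-\mu)=\lambda_kM_k .
\]
For $k<T$ this is the equality $\lambda_k=(1-\mu/L)\lambda_{k+1}$. For $k\ge T$ both sides equal $M_k(M_k-\mu/2)$. We multiply \eqref{step} by $\lambda_k$ and sum. Let $\Lambda=\sum_{k=0}^{N-1}\lambda_k$. Since $\lambda_k\le M_k$ and $f$ is convex,
\[
\Lambda\big(f(\hat x_N)-f(x_*)-\td\big)\le\lambda_0LR^2+NB\le L^2\Big(1-\frac\mu L\Big)^TR^2+2TB .
\]
Keeping only the terms with $k\ge T$ and using $\mu<L$, we find
\[
\Lambda\ge\sum_{j=0}^{T-1}\Big(L+\frac{\mu(j-1)}2\Big)=TL+\frac{\mu T(T-3)}4\ge\frac{TL+\mu T^2}{4}.
\]
It remains to divide by $\Lambda$, using $\Lambda\ge TL/4$ in the first term and $\Lambda\ge\mu T^2/4$ in the second. \qed
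\end{proof}

\section{Analysis of Algorithm~\ref{alg} for Inexact Values}\label{A:eta}
\begin{proof}[of Theorem~\ref{th:eta}]
Neither Lemma~\ref{lm:two} nor \eqref{three} uses the equality $e_y(y)=0$. Let $y=x_k$ and $x=x_{k+1}$. Apply the last claim of Lemma~\ref{lm:two} with $\bL$ in place of $L$ and $\theta=2m\bL/M$. Since $\Delta(x)-\Delta(y)=e_y(x)+e_x(y)-e_x(x)-e_y(y)$ and $e_x(y)\ge0$,
\[
2e_y(x)\le MJ(x,y)+\frac BM+2e_x(x)+2e_y(y).
\]
Inequality \eqref{three} with $z=x_*$ and with $z=y$ gives
\begin{align*}
F_{k+1}&\le M(V_k-V_{k+1})+e_y(x)+\td,\\
F_{k+1}-F_k&\le-MJ(x,y)+e_y(x)-e_y(y)+\td .
\end{align*}
Put $A=B/M+3\eta+2\td$. Adding the three inequalities, we get
\[
2F_{k+1}-F_k\le M(V_k-V_{k+1})+A .
\]
We sum over $k=1,\dots,N-1$ and use $F_N\ge0$:
\[
\sum_{k=1}^NF_k\le2F_1+MV_1+(N-1)A .
\]
For the first step, \eqref{three} and the original bound \eqref{model} give $F_1+MV_1\le MR^2+\delta+\td$. Hence $\sum_{k=1}^NF_k\le2(MR^2+\delta)+NA$, and the claim follows by convexity. \qed
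\end{proof}

\section{Proofs of the Lower Bounds}\label{A:low}
All the constructions use the resisting oracle of Nemirovski and Yudin \cite{ny} in the following form. Let $A_0,\rho,\sigma_1,\dots,\sigma_{N+1}$ be fixed functions on $Q$. For $s\in\{\pm1\}^{N+1}$ put
\[
A_i=\rho+s_i\sigma_i\quad(1\le i\le N+1),\qquad f=\max_{0\le i\le N+1}A_i .
\]
Given an ordering of the indices, let $j(y)$ be the first index at which the maximum is attained at $y$.

\begin{lemma}\label{lm:res}
Suppose that the answer $\ell_y$ is determined by $y$ and the function $A_{j(y)}$. Then for every method there are signs and an ordering such that $f(\hat x)\ge\rho(\hat x)$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be the queries and let $y_{N+1}=\hat x$. When $y_k$ is announced, choose an unused index $j_k\ge1$ with the largest $|\sigma_{j_k}(y_k)|$. Choose its sign so that $s_{j_k}\sigma_{j_k}(y_k)\ge0$. Every index $i$ chosen later has $A_i(y_k)\le A_{j_k}(y_k)$, whatever its sign is. So for the ordering $0,j_1,j_2,\dots$ the answer at $y_k$ does not depend on later choices. Finally, $f(\hat x)\ge A_{j_{N+1}}(\hat x)\ge\rho(\hat x)$. \qed
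\end{proof}

Unless stated otherwise, $\ell_y$ below is the linearization of $A_{j(y)}$ at $y$.

\begin{proof}[of Theorem~\ref{th:low}]
In part i) put $\mu=0$. Index the coordinates by $\xi\in\{\pm1\}^{N+1}$. Let $G=\frac12\sqrt{\delta\bL}$ and $\gamma\in(0,1]$, and put
\[
\sigma_i(x)=G\sum_\xi\xi_ix_\xi,\qquad\rho=\mu V[x_0],\qquad A_0=\rho-G\gamma .
\]
The functions $a_i=A_i-\rho$ are affine, bounded by $G$ in absolute value, and $G$-Lipschitz in $\|\cdot\|_1$. With $j=j(y)$ we have $e_y(x)=\mu V[y](x)+\max_ia_i(x)-a_j(x)$. Moreover,
\[
0\le\max_ia_i(x)-a_j(x)\le2G\min\{1,\|x-y\|_1\}\le\frac L4\|x-y\|_1^2+\delta\le\frac L2V[y](x)+\delta .
\]
The third inequality holds because $2G=\delta$ if $\delta\ge L$, and $2G=\sqrt{\delta L}$ otherwise. The last one is Pinsker's inequality. So we have a $(\delta,L,\mu)$-model.

Let $z$ be the product distribution with $\E\xi_i=-s_i\gamma$. Then $a_i(z)=-G\gamma$ for all $i\ge0$. Bounding $KL$ by the $\chi^2$-divergence in each factor, we get $V[x_0](z)\le(N+1)\gamma^2$. Lemma~\ref{lm:res} gives $f(\hat x)\ge0$, so the error is at least $G\gamma-\mu(N+1)\gamma^2$. In part i) take $\gamma=\min\{1,R/\sqrt{N+1}\}$ and note that $z$ is a minimizer. In part ii) take $\gamma=G/(2\mu(N+1))\le1$. \qed
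\end{proof}

\begin{proof}[of Theorem~\ref{th:sep}]
The upper bound follows from \eqref{rate1} with $m=1$. For the lower bound fix $\theta\in(0,1/4]$, a dimension $n$, a vector $c\in\mathcal C$, and $u$ with $S_c(u)\le\delta/L$. Since $h'(I^\circ)$ is an interval, $c=\nabla d(w)$ for some $w\in Q^\circ$. The function $S_c$ is a sum of even functions $S^j$ of the coordinates, so we may assume $u\ge0$.

\emph{One coordinate.} Let $X_j(s)$ be the maximizer of $(c_j+s)t-h(t)$ over $t\in I$. It is continuous and nondecreasing in $s$, and $X_j(0)=w_j$. For $s\ge0$ put $D_j(s)=X_j(s)-X_j(-s)$. Then $S^j(s)=\int_0^sD_j$, and hence
\begin{equation}\label{SD}
\frac s2D_j\Big(\frac s2\Big)\le S^j(s)\le sD_j(s).
\end{equation}
Comparing the maximizer $t=X_j(\pm s)$ with the point $w_j$, we get
\begin{equation}\label{VD}
h(t)-h(w_j)-c_j(t-w_j)\le sD_j(s).
\end{equation}
Put $q_j=h'-c_j$. In the interior of $I$ we have $q_j\le s$ to the left of $X_j(s)$, and $q_j\ge s$ to the right of it.

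The function $E(\tau)=\sum_j\tau u_jD_j(\tau u_j)$ is continuous, $E(0)=0$, and $E(\theta)\ge S_c(\theta u)$ by \eqref{SD}. Choose $\tau\in(0,\theta]$ with
\[
E(\tau)=\min\{E(\theta),R^2/(N+1)\}.
\]
Let $\bar t_j$ be the midpoint of $I_j=[X_j(-\tau u_j),X_j(\tau u_j)]$. Put $a_j=u_j/4$, so that $\tau u_j\le a_j$, and let $\Pi_j$ be the projection onto $[-a_j,a_j]$. Define
\[
\Phi^\pm_j(t)=\int_{\bar t_j}^t\Pi_j\big(2q_j(v)\pm3a_j\big)\,dv,\qquad
\hat\rho_j=\frac{\Phi_j^++\Phi_j^-}2,\qquad\hat\sigma_j=\frac{\Phi_j^+-\Phi_j^-}2 .
\]
These functions have the following properties.
\begin{itemize}
\item The derivative of $\Phi^\pm_j$ is a nondecreasing $2$-Lipschitz function of $q_j$. So $\Phi_j^\pm$ and $2h-\Phi_j^\pm$ are convex. The same holds for $\hat\rho_j$.
\item The derivative $\hat\rho_j'$ is nonnegative where $q_j\ge-a_j$ and nonpositive where $q_j\le a_j$. Also, $\hat\sigma_j'=a_j$ where $|q_j|\le a_j$. Hence $\hat\rho_j\ge0$ on $I$, and on $I_j$ we have $\hat\rho_j=0$ and $\hat\sigma_j(t)=a_j(t-\bar t_j)$.
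\item We have $0\le\hat\sigma_j'\le a_j$, and $\hat\sigma_j'=0$ where $|q_j|\ge2a_j$. By \eqref{SD}, this gives $|\hat\sigma_j|\le a_jD_j(2a_j)\le S^j(u_j)/2$.
\end{itemize}

\emph{The objective.} We work in dimension $n(N+1)$, with blocks $x^1,\dots,x^{N+1}\in I^n$ and $x_0=(w,\dots,w)$. Put
\[
\rho(x)=\frac L2\sum_{i,j}\hat\rho_j(x^i_j),\quad\sigma_i(x)=\frac L2\sum_j\hat\sigma_j(x^i_j),\quad\gamma=\frac{LE(\tau)}{16\tau},\quad A_0=\rho-\gamma .
\]
Let $z^i_j=X_j(-s_i\tau u_j)$. Then $\rho(z)=0$ and $s_i\sigma_i(z)=-\gamma$ for all $i$. Since $f\ge A_0\ge-\gamma$, the point $z$ is a minimizer. By \eqref{VD}, $V[x_0](z)\le(N+1)E(\tau)\le R^2$.

Up to a constant, each $A_i$ is a sum over the coordinates of functions $\frac L2\Phi_j^\pm$ or $\frac L2\hat\rho_j$. So $A_i$ and $Ld-A_i$ are convex, and $0\le A_{j(y)}-\ell_y\le LV[y]$. Further, $|\sigma_i|\le LS_c(u)/4\le\delta/4$, and thus $\gamma=|\sigma_i(z)|\le\delta/4$. Hence $0\le f-A_{j(y)}\le\delta/2$, and we have a linear $(\delta,L)$-model.

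\emph{Conclusion.} By Lemma~\ref{lm:res}, the error is at least
$\gamma\ge\frac{L}{16\theta}\min\{S_c(\theta u),\frac{R^2}{N+1}\}$.
Taking the supremum over $n$, $c$ and $u$, we obtain
\[
\e_N\ge\frac{L}{16\theta}\min\Big\{\Omega_\infty\Big(\frac\delta L,\theta\Big),\frac{R^2}{N+1}\Big\},\qquad0<\theta\le\frac14 .
\]
If $U_N\ge8LR^2/N$, take $\theta=2LR^2/(NU_N)\le1/4$. The definition of $U_N$ gives $\frac L\theta\Omega_\infty(\delta/L,\theta)\ge U_N/2$. Also, $\frac{LR^2}{\theta(N+1)}\ge U_N/4$. So $\e_N\ge U_N/64$. The last claim of the theorem follows because $U_N$ decreases to $L\inf_\theta\Omega_\infty(\delta/L,\theta)/\theta$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pr:floor}]
In both parts $\rho=0$, so Lemma~\ref{lm:res} gives $f(\hat x)\ge0$.

i) Let $G=\delta/6$. Take affine functions $\sigma_1,\dots,\sigma_{N+1}$ which vanish at $x_0$ and are linearly independent on $Q$. After multiplying them by a large constant, for each $s$ there is a point $z\in Q$ with $V[x_0](z)\le R^2$ and $\sigma_i(z)=-s_iG$ for all $i$. Put
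\[
A_0=2\max_i|\sigma_i|-3G,\qquad\ell_y=\max\{A_0,A_{j(y)}\}.
\]
Then $\ell_y$ is convex, $\ell_y\le f$ and $\ell_y(y)=f(y)$. Where $\max_i|\sigma_i|\ge3G$, we have $f=A_0=\ell_y$. Elsewhere $f\le3G$ and $\ell_y\ge-3G$. So $0\le e_y\le\delta$. Finally, $f\ge\max\{A_0,A_1\}\ge-G=f(z)$. Thus $z$ is a minimizer and the error is at least $G$.

ii) Let $\gamma=\min\{1,R\sqrt{n/(2N+2)}\}$, and put
\[
\sigma_i(\pi)=\frac{\delta n}2\sum_j(-1)^j\pi_{ij},\qquad A_0=-\frac{\delta\gamma}2 .
\]
All the functions $A_i$ are affine with values in $[-\delta/2,\delta/2]$, so $0\le e_y\le\delta$. For $1\le i\le N+1$ put
\[
z_{ij}=\frac{1-\gamma s_i(-1)^j}{n^2},\qquad z_{N+1+i,\,j}=\frac{1+\gamma s_i(-1)^j}{n^2},
\]
and let the other entries of $z$ equal $1/n^2$. This is a transport plan with $s_i\sigma_i(z)=A_0$ for all $i$, so it is a minimizer. The $\chi^2$ bound gives $KL(z|x_0)\le2(N+1)\gamma^2/n\le R^2$. The error is at least $\delta\gamma/2$. \qed
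\end{proof}

\end{document}
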